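\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\nn}{\nabla^{\mathrm{net}}}

\begin{document}
\title{Recovering the whole gradient from an underdetermined centred sample set: a cheap gradient principle for networks of blackboxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a function of $n$ variables is computed by a network of smooth blackboxes, each reading at most $r$ earlier values, and that every evaluation reports the intermediate values. We show that $2r$ evaluations on a random centred sample set of radius $\Delta$ determine the whole gradient with error $O(\Delta^2)$. This count depends on neither $n$ nor the size of the network, and $2r+2$ evaluations suffice when the wiring is unknown. The approximation, called the \emph{centred simplex network gradient}, solves a convex problem. Its error bound allows arbitrary bounded noise and needs no rank or conditioning assumption on the intermediate Jacobians. For every wiring, we find the exact number of noisy evaluations required for second-order accuracy: it is twice the size of a certain minimum cut. Randomness is essential, since for $r=2$ a deterministic method can need $n$ evaluations where four random ones suffice. We also show that $O(r^k)$ evaluations determine all derivatives of any fixed order $k$.
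\end{abstract}

\section{Introduction}\label{sec:intro}

In derivative-free optimization (DFO), the objective is available only through evaluations, and the cost of a method is measured by how many it makes \cite{AH,CSV,LMW}. Many methods spend most of this budget approximating gradients. The simplex gradient uses $n+1$ points in $\R^n$ and has error $O(\Delta)$, where $\Delta$ is the radius of the sample set. The centred simplex gradient uses $2n$ points and has error $O(\Delta^2)$ \cite{Kelley}.

Hare, Jarry-Bolduc and Planiden \cite{HJP} extended the centred simplex gradient to any number $m$ of directions. When $m<n$, they obtain the projection of the gradient onto the span of the directions, and they observe that the values of the objective cannot reveal more. Following \cite{HJ,Regis}, they also develop calculus rules, which approximate the gradient of a composite function from the values of its pieces. In \cite{HJP} these rules improve accuracy in several cases, but the whole gradient still costs $n$ directions.

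When the derivatives of the pieces are known, calculus does much more. By the \emph{cheap gradient principle} \cite{BS,GW}, the gradient costs a constant multiple of one evaluation, whatever the value of $n$. It is natural to ask whether this remains true when every piece is a blackbox. Consider, for instance, the recursion $y_j=f_j(y_{j-1},x_j)$, $j=1,\ldots,n$, with all $f_j$ unknown. We may choose $x$ and record the $y_j$, but we may not run one piece in isolation. The gradient and the Hessian of $y_n$ are in general dense. Can they be found from a bounded number of runs?

For a single layer of blackboxes the answer is classical. A Jacobian with at most $r$ nonzero entries in each row, in known positions, is determined by $r$ directions \cite{NR}; see \cite{CPR} for colouring methods and \cite{Amsel} for an analysis with Gaussian directions. Methods for partially separable DFO rest on the same observation \cite{CT,LL}. For several layers, the closest work that we know is the local ensemble tangent linear model of weather forecasting \cite{FB,Bishop,YNF}. It fits the derivative of each local update by regression on a small ensemble and multiplies the results, which is exact for linear updates when every local regression has full column rank. Networks of blackboxes are also used in Bayesian optimization \cite{AF}, and conditions on disjoint paths govern the generic identifiability of linear dynamical networks \cite{HGB}.

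The difficulty in a deep network is that the arguments of a blackbox need not move independently as $x$ varies. Its derivative then cannot be identified, and the errors of the local fits are multiplied through the remaining layers. We show in Example \ref{ex:unstable} that this can amplify noise exponentially on a perfectly conditioned network.

The main purpose of this paper is to prove a cheap gradient principle for arbitrary networks of smooth blackboxes. We introduce the \emph{centred simplex network gradient (CSNG)}, which never estimates the derivative of a blackbox. If each of $K$ blackboxes reads at most $r$ values, then the CSNG has error $O(\Delta^2)$ from $2r$ exact evaluations, or from $2r+2$ if the wiring is unknown. With known wiring and $O(r+\log K)$ evaluations, each with noise at most $\varepsilon$, its error is with high probability at most
\[
10\,\kappa\sqrt n\left(\frac{L\Delta^2}{6}+\frac{\varepsilon}{\Delta}\right).
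\]
Here $L$ is a Lipschitz constant for the Hessians of the intermediate values, and $\kappa$ is a weighted sum of the true sensitivities of the output to those values. For $\varepsilon=0$, this is $10\kappa$ times the best bound that \cite[Theorem 3.3]{HJP} can give with $2n$ or more evaluations.

A second purpose is to show that these counts cannot be improved. For each wiring, the number of noisy evaluations needed for second-order accuracy is exactly twice a cut number of the graph. Moreover, unlike the single-layer case, the sample set must be random: with $r=2$ and linear blackboxes, deterministic methods need $\Theta(\min\{n,\sqrt K\})$ evaluations in the worst case, even if they are adaptive. To our knowledge, these bounds are new. For the recursion above, our results give the gradient from four runs, and the gradient and Hessian from eleven.

The paper is organized as follows. Section \ref{sec:prel} contains definitions and background results. In Section \ref{sec:error}, we define the CSNG and prove its error bounds, first for arbitrary sample sets and then for random ones. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:higher} treats higher derivatives. Section \ref{sec:conc} lists some open questions.

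\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm and $A^\dagger$ for the Moore--Penrose pseudoinverse. For a matrix $Z$, the transpose of row $v$ is $z_v$, and $Z_I$ is the submatrix formed by the rows in the set $I$. A \emph{Gaussian matrix} has independent standard normal entries. Results of \cite{HJP} are numbered as in its arXiv version.

\begin{df}[Simplex notation]
For a sample set $\X=\langle x^0,x^0+d^1,\ldots,x^0+d^m\rangle$ in $\R^n$, let
\[
S=[d^1~\cdots~d^m],\qquad \Delta=\max_i\|d^i\|,\qquad \hS=S/\Delta .
\]
The associated centred sample set consists of the $2m$ points $x^0\pm d^i$.
\end{df}

\begin{lem}\emph{\cite[Lemma 3.2]{HJP}}\label{lem:taylor}
Let $y$ be $\mathcal C^3$ with $L$-Lipschitz Hessian on an open ball centred at $x^0$ that contains $x^0\pm d$. Then $|y(x^0+d)-y(x^0-d)-2\nabla y(x^0)^\top d|\leq L\|d\|^3/3$.
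\end{lem}

\begin{df}[Network]
A \emph{network} has \emph{inputs} $1,\ldots,n$ and \emph{boxes} $n+1,\ldots,n+K$, together called \emph{nodes}. Each box $v$ has a nonempty set of \emph{parents} $P(v)\subseteq\{1,\ldots,v-1\}$ and a $\mathcal C^3$ function $f_v$. The \emph{node functions} are
\[
y_i(x)=x_i\quad(i\leq n),\qquad y_v(x)=f_v\big((y_u(x))_{u\in P(v)}\big)\quad(v>n),
\]
and the \emph{output} is $F=y_{n+K}$. The \emph{wiring} is the directed graph with an arc from each $u\in P(v)$ to $v$. The \emph{fan-in} is $r=\max_v|P(v)|$. An \emph{evaluation} at $x$ with noise level $\varepsilon\geq0$ returns numbers $\tilde y_v(x)$ with $|\tilde y_v(x)-y_v(x)|\leq\varepsilon$ for all nodes $v$.
\end{df}

The errors are otherwise arbitrary, and may depend on the sample set. A vector-valued blackbox is treated as several boxes with the same parents. Throughout, the node functions are defined on an open ball centred at $x^0$ of radius greater than $\Delta$, and $L$ is a common Lipschitz constant of their Hessians on that ball.

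Let $t_v=\nabla y_v(x^0)$, and let $T\in\R^{(n+K)\times n}$ have rows $t_v^\top$. Let $a_{vu}$ be the partial derivative of $f_v$ with respect to $y_u$, taken at the values produced by $x^0$. Put $I(v)=P(v)\cup\{v\}$, and let $c_v\in\R^{I(v)}$ have entry $1$ at $v$ and entry $-a_{vu}$ at $u\in P(v)$. The chain rule says that
\begin{equation}\label{eq:chain}
T_{I(v)}^\top c_v=t_v-\sum_{u\in P(v)}a_{vu}t_u=0 .
\end{equation}

\begin{df}[Condition number]
Define the \emph{adjoints} by $\lambda_{n+K}=1$ and $\lambda_u=\sum_{v:\,u\in P(v)}\lambda_va_{vu}$ for the other boxes $u$. The \emph{condition number} of the network at $x^0$ is
\[
\kappa=\sum_{v>n}\kappa_v,\qquad\text{where }\kappa_v=|\lambda_v|\sqrt{|I(v)|}\,\|c_v\| .
\]
\end{df}

The adjoint $\lambda_v$ is the sensitivity of $F$ to a perturbation of the value of box $v$. Up to local factors, $\kappa$ is therefore the usual first-order bound $\sum_v|\lambda_v|$ on the amplification of rounding errors in a single evaluation of $F$ \cite{GW}. Call $Z\in\R^{(n+K)\times n}$ \emph{admissible} if its first $n$ rows form the identity matrix. The matrix $T$ is admissible. The next identity is standard in reverse-mode differentiation.

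\begin{lem}\label{lem:adjoint}
If $Z$ is admissible, then $z_{n+K}-\nabla F(x^0)=\sum_{v>n}\lambda_vZ_{I(v)}^\top c_v$.
\end{lem}
\begin{proof}
Put $w_u=z_u-t_u$, which is zero for inputs. By \eqref{eq:chain}, $Z_{I(v)}^\top c_v=w_v-\sum_{u\in P(v)}a_{vu}w_u$. Multiply by $\lambda_v$ and sum over the boxes. The coefficient of $w_u$, for a box $u$, is $\lambda_u-\sum_{v:\,u\in P(v)}\lambda_va_{vu}$. This is $1$ if $u=n+K$ and $0$ otherwise.
\end{proof}

\begin{lem}\label{lem:gauss}
Let $H$ be a $k\times m$ Gaussian matrix with $k\leq m$, and let $s>0$.
\begin{itemize}
\item[(a)] \emph{\cite[Theorem II.13]{DS}} Each of the inequalities $\sigma_{\min}(H)<\sqrt m-\sqrt k-s$ and $\|H\|>\sqrt m+\sqrt k+s$ has probability at most $e^{-s^2/2}$.
\item[(b)] \emph{\cite[\S3.2]{Muirhead}} If $m\geq k+2$, then $\E(HH^\top)^{-1}=\Id/(m-k-1)$.
\end{itemize}
\end{lem}

\section{Error bounds for the CSNG}\label{sec:error}

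All of the approximations in this section are computed from the matrix $D\in\R^{(n+K)\times m}$ of scaled centred differences,
\[
D_{vi}=\frac{\tilde y_v(x^0+d^i)-\tilde y_v(x^0-d^i)}{2\Delta}.
\]
By Lemma \ref{lem:taylor},
\begin{equation}\label{eq:data}
D=T\hS+E,\qquad |E_{vi}|\leq\theta:=\frac{L\Delta^2}{6}+\frac{\varepsilon}{\Delta}.
\end{equation}

We first explain why the existing chain rules do not suffice. The rule of \cite{HJP} can lose an order when the intermediate values fail to span their space. Take $g(x)=(x,x^2)$, $f(y)=y_2$ and $\X=\langle0,\Delta\rangle$. The centred simplex Jacobian of $g$ is $(1,0)^\top$, and the generalized centred simplex gradient of $f$ over $g(\X)$ is $(\Delta,\Delta^2)^\top/(1+\Delta^2)$. The rule returns $\Delta/(1+\Delta^2)$, while $(f\circ g)'(0)=0$. Thus \cite[Proposition 5.7]{HJP} does not hold as stated for underdetermined image sets, and we do not use it.

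A more natural rule fits row $v$ of $D$ to the rows of its parents by least squares, and inserts the fitted coefficients in \eqref{eq:chain}. The following example shows that this rule is unstable on almost every underdetermined sample set.

\begin{ex}\label{ex:unstable}
Let $2\leq m<n$, $x^0=0$ and $\varepsilon>0$, and suppose that the rows of $S$ are pairwise linearly independent. For $w\in\R^n$, consider the boxes
\begin{equation}\label{eq:sum}
u_1=w_1x_1,\qquad u_j=u_{j-1}+w_jx_j\quad(2\leq j\leq n),
\end{equation}
followed by $q\geq1$ boxes that each double the previous one. Choose $w$ with $\|w\|=\varepsilon/\Delta$, so close to $\ker S^\top$ that $\|S^\top w\|\leq2^{-q}\varepsilon$. By avoiding finitely many proper subspaces, we may also arrange that the parents of each box have linearly independent centred differences.

At the points $\pm d^i$, every box has absolute value at most $\varepsilon$. These values are therefore valid evaluations of the network with the same wiring in which every $f_v$ is zero. That network has $\nabla F=0$, $L=0$ and $\kappa=\sqrt2$. Yet every local fit is unique and exact, so the rule returns $2^qw$, with error $2^q\varepsilon/\Delta$.
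\end{ex}

\subsection{Arbitrary sample sets}

Our approach is to solve for all of the gradients $t_v$ at once. We ask that every local linear combination that is small in the data be small in the solution as well. The unknown relation \eqref{eq:chain} is one such combination, so the solution nearly satisfies it, although we never identify it. Requiring a matrix inequality for every model consistent with the data is also a theme of data-driven control \cite{vWCM}.

A \emph{cover} is a family $\I$ of nonempty sets of nodes that contains $I(v)$ for every box $v$. We use two covers.
\begin{itemize}
\item \emph{Known wiring:} $\I=\{I(v):v>n\}$, so $|\I|=K$.
\item \emph{Unknown wiring:} $\I$ consists of all nonempty sets of at most $r+1$ nodes, so $|\I|\leq(n+K)^{r+1}$.
\end{itemize}
The second cover uses neither the parents nor the order of the boxes.

\begin{df}[Centred simplex network gradient]\label{def:csng}
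Let $\I$ be a cover and $\mu>0$. Define
\[
M_I=D_ID_I^\top+m|I|\mu^2\Id,\qquad \tau(Z)=\max_{I\in\I}\big\|M_I^{-1/2}Z_I\big\| .
\]
The \emph{centred simplex network gradient} $\nn F(\X)$ is the vector $z_{n+K}$, where $Z$ is any minimizer of $\tau$ among admissible matrices.
\end{df}

A minimizer exists, because $\tau$ is convex and coercive on the admissible matrices. Finding one is a semidefinite program with $|\I|$ blocks. The quality of the sample set is measured by
\[
\gamma=\max_{I\in\I}\ \sup\big\{\|t\|:\ t\in\Span\{t_u:u\in I\},\ \|\hS^\top t\|\leq1\big\}.
\]
If $S$ has full row rank, then $\gamma\leq\|(\hS^\top)^\dagger\|$, which is the factor appearing in \cite{HJP}. However, $\gamma$ involves only subspaces of small dimension, so it can be finite when $m$ is much smaller than $n$. It depends on the subspaces alone, and not on how well the vectors $t_u$ span them.

The next lemma uses nothing about networks. It holds for any matrices $T$, $\hS$, $D$ of compatible sizes and any family $\I$ of sets of rows.

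\begin{lem}\label{lem:key}
Suppose that the entries of $E=D-T\hS$ are at most $\theta$ in absolute value, and let $I\in\I$.
\begin{itemize}
\item[(a)] We have $\|M_I^{-1/2}T_I\hS\|\leq\sqrt{1+\theta^2/\mu^2}$ and $\tau(T)\leq\gamma\sqrt{1+\theta^2/\mu^2}$.
\item[(b)] If $T_I^\top c=0$, then every matrix $Z$ satisfies
\[
\|Z_I^\top c\|\leq\big\|M_I^{-1/2}Z_I\big\|\sqrt{m|I|(\mu^2+\theta^2)}\,\|c\| .
\]
\end{itemize}
\end{lem}
\begin{proof}
Note that $\|E_I\|\leq\sqrt{m|I|}\,\theta$, and that for any matrix $A$ with $|I|$ rows,
\begin{equation}\label{eq:var}
\|M_I^{-1/2}A\|=\max_{c\neq0}\frac{\|A^\top c\|}{(c^\top M_Ic)^{1/2}},\qquad c^\top M_Ic=\|D_I^\top c\|^2+m|I|\mu^2\|c\|^2 .
\end{equation}
(a) For every $c$, the triangle and Cauchy--Schwarz inequalities give
\[
\|\hS^\top T_I^\top c\|\leq\|D_I^\top c\|+\sqrt{m|I|}\,\theta\|c\|\leq\sqrt{1+\theta^2/\mu^2}\,(c^\top M_Ic)^{1/2}.
\]
This is the first claim. The second follows because $\|T_I^\top c\|\leq\gamma\|\hS^\top T_I^\top c\|$ whenever $\gamma$ is finite.

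(b) If $T_I^\top c=0$, then $D_I^\top c=E_I^\top c$. Hence $c^\top M_Ic\leq m|I|(\theta^2+\mu^2)\|c\|^2$, and we apply \eqref{eq:var} with $A=Z_I$.
\end{proof}

We can now bound the error on any sample set.

\begin{thm}\label{thm:main}
For every network, cover, sample set with $\gamma<\infty$ and parameter $\mu>0$,
\[
\|\nn F(\X)-\nabla F(x^0)\|\leq\kappa\,\gamma\sqrt m\left(\mu+\frac{\theta^2}{\mu}\right),\qquad\theta=\frac{L\Delta^2}{6}+\frac{\varepsilon}{\Delta}.
\]
\end{thm}
\begin{proof}
Let $Z$ be the minimizer. Since $T$ is admissible, \eqref{eq:data} and Lemma \ref{lem:key}(a) give $\tau(Z)\leq\tau(T)\leq\gamma\sqrt{1+\theta^2/\mu^2}$. For each box $v$, we have $I(v)\in\I$ and $T_{I(v)}^\top c_v=0$. Lemma \ref{lem:key}(b) then yields
\[
\|Z_{I(v)}^\top c_v\|\leq\gamma\sqrt m\,\frac{\mu^2+\theta^2}{\mu}\sqrt{|I(v)|}\,\|c_v\| .
\]
Multiply by $|\lambda_v|$, sum over the boxes and use Lemma \ref{lem:adjoint}.
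\end{proof}

If $\theta>0$, the best choice is $\mu=\theta$, for which the bound is $2\kappa\gamma\sqrt m\,\theta$. In Example \ref{ex:unstable}, this is independent of $q$. With exact evaluations, the choice $\mu=\Delta^2$ gives order $O(\Delta^2)$ without knowledge of $L$.

If the coefficients $a_{vu}$ of a box are known, as they are for a sum, we may impose $Z_{I(v)}^\top c_v=0$ as a constraint and omit $I(v)$ from $\I$. The matrix $T$ remains feasible, so the same proof applies, with $\kappa_v$ omitted from $\kappa$. Only the fan-in of the unknown boxes then matters.

\subsection{Random sample sets}

Call $\X$ a \emph{random frame} if $m\leq n$ and $\hS$ is uniformly distributed among the $n\times m$ matrices with orthonormal columns, independently of the network. Let
\[
\rho=\max_{I\in\I}\rank T_I .
\]
By \eqref{eq:chain}, $\rho\leq r$ for known wiring. For unknown wiring, $\rho\leq r+1$. In both cases $\rho\leq n$.

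\begin{thm}\label{thm:random}
Let $\X$ be a random frame and $\zeta\in(0,1)$.
\begin{itemize}
\item[(a)] If $m\geq\rho$, then $\gamma\leq3m^2\sqrt n\,|\I|\,\zeta^{-3/2}$ with probability at least $1-\zeta$. In particular, with exact evaluations and $\mu=\Delta^2$, almost every $\hS$ satisfies
\[
\|\nn F(\X)-\nabla F(x^0)\|=O(\Delta^2)\quad\text{as }\Delta\to0 .
\]
\item[(b)] If $m\geq\min\{n,\ 8\rho+16\ln((|\I|+1)/\zeta)\}$, then with probability at least $1-\zeta$,
\[
\|\nn F(\X)-\nabla F(x^0)\|\leq5\kappa\sqrt n\left(\mu+\frac{\theta^2}{\mu}\right).
\]
\end{itemize}
\end{thm}
\begin{proof}
We may write $\hS=\Omega(\Omega^\top\Omega)^{-1/2}$, where $\Omega$ is an $n\times m$ Gaussian matrix. Then $\|\hS^\top t\|\geq\|\Omega^\top t\|/\|\Omega\|$ for all $t$. For each $I\in\I$ with $T_I\neq0$, let the columns of $U_I$ be an orthonormal basis of $\Span\{t_u:u\in I\}$. The matrix $H_I=U_I^\top\Omega$ is Gaussian, with $m$ columns and at most $\rho$ rows. For $m\geq\rho$, it almost surely has full row rank, and
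\begin{equation}\label{eq:gamma}
\gamma\leq\|\Omega\|\max_I\|H_I^\dagger\| .
\end{equation}

(a) The number $\|H_I^\dagger\|_F^2$ is the sum of the inverse squared distances from each row of $H_I$ to the span of the other rows. Each distance has a chi distribution with at least one degree of freedom, so it is less than $s$ with probability at most $s$. Take $s=\zeta/(2m|\I|)$. With probability at least $1-\zeta/2$, we have $\|H_I^\dagger\|\leq\sqrt m/s$ for all $I$. By Markov's inequality, $\|\Omega\|_F^2\leq2nm/\zeta$ with probability at least $1-\zeta/2$. Now \eqref{eq:gamma} gives the bound on $\gamma$. Thus $\gamma$ is almost surely finite. It does not depend on $\Delta$, so Theorem \ref{thm:main} gives the order $O(\Delta^2)$.

(b) If $m=n$, then $\gamma\leq1$. Otherwise, put $s^2=2\ln((|\I|+1)/\zeta)$, so that $\sqrt\rho+s\leq\sqrt m/2$. By Lemma \ref{lem:gauss}(a) and a union bound, with probability at least $1-\zeta$ we have $\sigma_{\min}(H_I)\geq\sqrt m/2$ for all $I$ and $\|\Omega\|\leq\sqrt n+\sqrt m+s\leq\frac52\sqrt n$. In either case $\gamma\leq5\sqrt{n/m}$, and Theorem \ref{thm:main} applies.
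\end{proof}

Part (a) is the cheap gradient principle: $2r$ evaluations suffice for known wiring and $2r+2$ for unknown wiring. For example, a fixed sequence of smooth binary operations can be differentiated from the values it produces on six runs, with no access to the code. Part (b) uses $O(r+\log K)$ evaluations for known wiring and $O(r\log(n+K))$ for unknown wiring, when $\zeta$ is fixed.

\begin{ex}
Consider $q$ steps of an explicit scheme on $n$ cells, in which each new value is an unknown function of three old values. Let $F$ be the average of the final values, treated as a known box. Suppose that the partial derivatives of each update are nonnegative and sum to one. Then the adjoints at each time level are nonnegative and sum to one, so $\kappa\leq2\sqrt2\,q$. Six runs give the gradient of $F$ with respect to all $n$ initial values to order $O(\Delta^2)$. With $O(\log(nq))$ runs and $\mu=\theta$, the error is at most $29q\sqrt n\,\theta$ with high probability. No invertibility of the updates is needed.
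\end{ex}

For known wiring, we can remove both the semidefinite program and the logarithm, at the price of a larger constant. Let $\nabla^{\mathrm{ls}}F(\X)$ be the vector $z_{n+K}$, where $Z$ is the admissible minimizer of
\[
\tau_F(Z)^2=\sum_{v>n}\big\|M_{I(v)}^{-1/2}Z_{I(v)}\big\|_F^2=\tr(Z^\top QZ).
\]
Here $Q$ is the sum of the matrices $M_{I(v)}^{-1}$, each placed in the rows and columns $I(v)$. Partition $Q$ into inputs (index $1$) and boxes (index $2$). Then $Q_{22}$ is positive definite and
\[
\nabla^{\mathrm{ls}}F(\X)=-Q_{12}Q_{22}^{-1}e_K ,
\]
where $e_K$ is the last coordinate vector. This requires one linear solve, with a matrix having at most $K(r+1)^2$ nonzero entries.

\begin{thm}\label{thm:ls}
If the wiring is known and $\X$ is a random frame with $m\geq2\rho+2$, then
\[
\E\|\nabla^{\mathrm{ls}}F(\X)-\nabla F(x^0)\|^2\leq2\rho Kn\Big(\sum_{v>n}\kappa_v^2\Big)\left(\mu+\frac{\theta^2}{\mu}\right)^2 .
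\]
\end{thm}
\begin{proof}
By Lemmas \ref{lem:adjoint} and \ref{lem:key}(b), the Cauchy--Schwarz inequality and the minimality of $Z$,
\begin{equation}\label{eq:ls}
\|\nabla^{\mathrm{ls}}F(\X)-\nabla F(x^0)\|^2\leq m(\mu^2+\theta^2)\Big(\sum_{v>n}\kappa_v^2\Big)\tau_F(T)^2 .
\end{equation}
Fix $I=I(v)$ with $k=\rank T_I\geq1$. Let $U_I$ be as in the previous proof, and put $Y=U_I^\top\hS$. Almost surely $YY^\dagger=\Id$, so $T_I=(T_I\hS)Y^\dagger U_I^\top$. Lemma \ref{lem:key}(a) gives
\[
\|M_I^{-1/2}T_I\|_F^2\leq(1+\theta^2/\mu^2)\|Y^\dagger\|_F^2 .
\]
The matrix $Y$ is distributed as a $k\times m$ block of a uniformly random orthogonal matrix of order $n$. That is, it is distributed as $(W_1+W_2)^{-1/2}H_1$, where $W_i=H_iH_i^\top$ and $H_1$, $H_2$ are independent Gaussian matrices of sizes $k\times m$ and $k\times(n-m)$. By Lemma \ref{lem:gauss}(b),
\[
\E\|Y^\dagger\|_F^2=\E\tr\big(W_1^{-1}(W_1+W_2)\big)=\frac{k(n-k-1)}{m-k-1}\leq\frac{2\rho n}{m}.
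\]
Summing over the $K$ boxes and substituting in \eqref{eq:ls} completes the proof.
\end{proof}

\begin{cor}\label{cor:opt}
Let the wiring be known and $2r+2\leq n$. Suppose that $F\geq F_*$, that $\nabla F$ is $L_1$-Lipschitz, and that $L$ and an upper bound $\bar\kappa$ for $\kappa$ are valid on all of $\R^n$. Let $x_{j+1}=x_j-g_j/L_1$, where $g_j$ is $\nabla^{\mathrm{ls}}F$ on a new random frame at $x_j$, with $m=2r+2$ and $\mu=\theta>0$. After $J$ steps, which use $(4r+4)J$ evaluations,
\[
\frac1J\sum_{j=0}^{J-1}\E\|\nabla F(x_j)\|^2\leq\frac{2L_1(F(x_0)-F_*)}{J}+8rKn\bar\kappa^2\theta^2 .
\]
\end{cor}
\begin{proof}
The descent lemma gives $2L_1(F(x_{j+1})-F(x_j))\leq-\|\nabla F(x_j)\|^2+\|g_j-\nabla F(x_j)\|^2$. Take expectations, apply Theorem \ref{thm:ls} and sum over $j$.
\end{proof}

With exact evaluations, the last term can be made arbitrarily small by decreasing $\Delta$. The factor $n$ in the evaluation count of finite-difference gradient descent is thus replaced by $O(r)$.

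\section{Lower bounds}\label{sec:lower}

In this section, a \emph{method} knows the wiring, chooses its evaluation points one at a time and returns an approximation of $\nabla F(0)$. Each choice may depend on the earlier answers and, unless the method is deterministic, on random numbers.

\subsection{The exact number of evaluations}

Let $G$ be a wiring in which every box has a directed path to the output; any other boxes can be deleted. For a box $v$, let $\rho_v(G)$ be the largest number of vertex-disjoint directed paths from the inputs to $P(v)$, with paths of length zero allowed. By Menger's theorem, this is also the least size of a set of nodes meeting all such paths. Define the \emph{cut number}
\[
\rho(G)=\max_{v>n}\rho_v(G)\leq\min\{r,n\}.
\]
Let $\mathcal N(G)$ be the class of networks on $\R^n$ with wiring $G$, with $L\leq1$ and with all $|a_{vu}|\leq1$ at $x^0=0$.

With exact values, any order in $\Delta$ can be obtained by taking some steps much shorter than $\Delta$. We therefore measure accuracy against the noise level. Second-order accuracy means error $O(\Delta^2)$ when $\varepsilon=\Delta^3$, that is, error $O(\varepsilon^{2/3})$.

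\begin{thm}\label{thm:cut}
There are constants $C,c>0$, depending only on $G$, such that the following hold for all $\varepsilon\in(0,1]$.
\begin{itemize}
\item[(a)] With $2\rho(G)$ evaluations, the CSNG has error at most $C\varepsilon^{2/3}$ with probability at least $0.99$, on every network in $\mathcal N(G)$.
\item[(b)] For every method using fewer than $2\rho(G)$ evaluations, there are a network in $\mathcal N(G)$ and evaluation errors of size at most $\varepsilon$ for which its error is at least $c\,\varepsilon^{1/2}$ with probability at least $1/2$.
\end{itemize}
\end{thm}

We need a lemma about quadratics. Its proof, which divides by a linear form vanishing at none of the nonzero points, is similar in spirit to the lower bound for the rank of monomials in \cite{CCG}.

\begin{lem}\label{lem:quad}
For each $p\geq1$ there is $C_0$ with the following property. For any $w^1,\ldots,w^N\in\R^p$ with $N=2p-1$, there are $g_0\in\R^p$ and $H_0\in\R^{p\times p}$ with $\|g_0\|=1$, $\|H_0\|_F\leq1$ and $|g_0^\top w^j+(w^j)^\top H_0w^j|\leq C_0$ for all $j$.
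\end{lem}
\begin{proof}
Choose $C_0$ so that a uniformly random unit vector has a given coordinate of absolute value less than $1/C_0$ with probability less than $1/N$. Then some unit vector $\ell$ satisfies $|\ell^\top w^j|\geq\|w^j\|/C_0$ for all $j$. The $N$ linear equations
\[
a^\top w^j+(\ell^\top w^j)(b^\top w^j)=0
\]
have a nonzero solution $(a,b)\in\R^{2p}$. If $\|a\|\geq\|b\|$, take $g_0=a/\|a\|$ and $H_0=\ell b^\top/\|a\|$. Otherwise, take $g_0=b/\|b\|$ and $H_0=0$. For $w^j\neq0$, we then have $|b^\top w^j|=|a^\top w^j|/|\ell^\top w^j|\leq C_0\|b\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cut}]
(a) Fix a box $v$, and let $B$ be a set of $\rho_v(G)$ nodes meeting every path from the inputs to $P(v)$. Say that a node $u$ is \emph{separated} if every path from the inputs to $u$ meets $B$. A separated node outside $B$ is a box whose parents are all separated. By \eqref{eq:chain} and induction, $t_u\in\Span\{t_b:b\in B\}$ for every separated node $u$. Hence $\rank T_{I(v)}\leq\rho_v(G)$, and so $\rho\leq\rho(G)$. On $\mathcal N(G)$, the number $\kappa$ is bounded in terms of $G$. Apply Theorems \ref{thm:main} and \ref{thm:random}(a) with $m=\rho(G)$, $\Delta=\varepsilon^{1/3}$ and $\mu=\Delta^2$.

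(b) Let $p=\rho_v(G)=\rho(G)$. We may assume that the method makes $N=2p-1$ evaluations. Choose $p$ disjoint paths from the inputs to $P(v)$, and one path from $v$ to the output. The former use nodes less than $v$ and the latter uses nodes at least $v$. Let each box on these paths, except $v$, copy its predecessor on the path. Let all boxes off the paths be zero. The box $v$ then receives a vector $z\in\R^p$ of distinct coordinates of $x$, and we let it compute
\[
\beta\big(\sqrt\varepsilon\,g^\top z+z^\top Hz\big).
\]
At the $j$th evaluation, the reported values of $v$ and its copies have error $\beta\varepsilon\xi_j$, and all other values are exact. Let the entries of $g$, $H$ and $\xi$ be independent standard normal variables. Choose $\beta=\beta(p)>0$ so that $\beta\|g\|$, $\beta\|H\|_F$ and $\beta\|\xi\|$ are all at most $1$ with probability at least $3/4$. On this event, the network is in $\mathcal N(G)$ and the errors are at most $\varepsilon$.

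Fix the random numbers of the method. Let $z^j$ be the value of $z$ at the $j$th evaluation, and put $w^j=z^j/\sqrt\varepsilon$. That evaluation reveals only
\[
\langle(g,H),\varphi_j\rangle+\xi_j,\qquad\text{where }\varphi_j=\big(w^j,\,w^j(w^j)^\top\big).
\]
Each $\varphi_j$ is determined by the earlier answers. By Bayes' formula, the law of $(g,H)$ given all of the answers is normal, with inverse covariance $\Lambda=\Id+\sum_j\varphi_j\varphi_j^\top$. Take $\psi=(g_0,H_0)$ from Lemma \ref{lem:quad}, and put $e=(g_0,0)$. By the Cauchy--Schwarz inequality, the conditional variance of $g_0^\top g$ is
\[
e^\top\Lambda^{-1}e\geq\frac{(e^\top\psi)^2}{\psi^\top\Lambda\psi}\geq\frac1{2+NC_0^2}.
\]
The coordinates of $\nabla F(0)$ corresponding to $z$ form the vector $\beta\sqrt\varepsilon\,g$. A normal variable lies within a quarter of a standard deviation of a given number with probability at most $1/4$. So with probability at least $3/4$, the error is at least $c\sqrt\varepsilon$, where $c=\beta/(4\sqrt{2+NC_0^2})$. With probability at least $1/2$, this occurs together with the event above. Averaging over the random numbers of the method gives a fixed $(g,H,\xi)$ with the required property.
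\end{proof}

The factor $\kappa$ in the error bound is also unavoidable. The next proposition shows that, for fixed $n$, the noise term must grow linearly with $\kappa$ whenever fewer than $n$ evaluations are used. We do not claim that the power of $n$ is sharp.

\begin{prop}\label{prop:kappa}
Let $N<n$, $0<\varepsilon\leq\Delta$ and $A\geq1$. For every method making $N$ evaluations at points of norm at most $\Delta$, there is a linear network with $r\leq2$ and $\kappa\leq5nA$ on which, for suitable noise, the root mean square error is at least $A(\varepsilon/\Delta)\sqrt{1-N/n}$.
\end{prop}
\begin{proof}
Follow the boxes \eqref{eq:sum} by one box that multiplies by $A$. Let $w$ be uniform on the sphere of radius $\varepsilon/\Delta$. Then $\kappa\leq(3n+2)A$ and $\nabla F=Aw$. Since $|u_j|\leq\varepsilon$ at every evaluation point, we may report $0$ for each $u_j$ and the exact value for $F$. The method learns only the inner products of $w$ with $N$ adaptively chosen vectors, which we may take to be orthonormal. By rotation invariance, the component of $w$ orthogonal to them has conditional mean zero and expected squared norm $(1-N/n)\|w\|^2$. The bound therefore holds on average over $w$, and hence for some $w$.
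\end{proof}

\subsection{Deterministic methods}

For a single layer of linear boxes, one fixed set of $r$ directions works for all networks \cite{NR}. This fails completely in deep networks, even when they are well conditioned.

\begin{thm}\label{thm:det}
For every $n\geq2$, there is a wiring with $r=2$ and $K=(n-1)^2$ having the following property. For every deterministic method using fewer than $n$ exact evaluations, there is a network with this wiring and with linear boxes on which the error is at least $1$. In this network, $\|t_v\|=1$ and $|\lambda_v|\leq1$ for all boxes $v$, and $\kappa\leq\sqrt6\,K$.
\end{thm}
\begin{proof}
The network has stages $k=1,\ldots,n-1$. Stage $k$ receives a list of nodes $p_0,\ldots,p_{n-k}$, which for $k=1$ is the list of inputs. Starting from $h_0=p_0$, it applies the plane rotations
\[
o_j=p_j\cos\alpha_{kj}-h_{j-1}\sin\alpha_{kj},\qquad h_j=p_j\sin\alpha_{kj}+h_{j-1}\cos\alpha_{kj},\qquad j=1,\ldots,n-k .
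\]
The last value $h_{n-k}$ is omitted, and the list $o_1,\ldots,o_{n-k}$ is passed on. Stage $k$ has $2(n-k)-1$ boxes, so $K=(n-1)^2$. The single box of the last stage is the output. The network is a product of rotations acting on $n$ registers. Thus $\|t_v\|=1$, $|\lambda_v|\leq1$ and $\kappa_v\leq\sqrt6$ for any choice of angles.

We may assume that the method makes $n-1$ evaluations. We fix the angles of stage $k$ when the $k$th point is submitted. The earlier stages are already fixed, so the values of $p_0,\ldots,p_{n-k}$ at this point are known. Choose $\alpha_{k1},\alpha_{k2},\ldots$ in turn so that every $o_j$ is zero. All boxes of the later stages are then zero at this point, whatever their angles. Hence we can answer the evaluation, and no later choice contradicts the answer.

In the resulting network, the output is zero at all $n-1$ points. Adding $\pi$ to the angle of the last stage replaces $F$ by $-F$ and changes no answer. The two gradients are opposite unit vectors, so the error is at least $1$ for one of them.
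\end{proof}

By Theorem \ref{thm:random}(a), four random evaluations recover these gradients to any desired accuracy. The quadratic number of boxes in Theorem \ref{thm:det} is necessary, as we now show.

\begin{prop}\label{prop:detupper}
For networks with linear boxes and exact evaluations, a deterministic method computes $\nabla F$ with at most $\min\{n,\ 2r+1+\sqrt{2rK}\}$ evaluations.
\end{prop}
\begin{proof}
Fix a basis $s^1,\ldots,s^n$ of $\R^n$ whose $n^2$ entries are algebraically independent over $\mathbb Q$. Process the boxes in order. At box $v$, the gradients of the parents are known. As long as some nonzero $w=\sum_{u\in P(v)}b_ut_u$ is orthogonal to all points evaluated so far, evaluate at a point $s^j$ with $w^\top s^j\neq0$. When no such $w$ remains, choose coefficients $\hat a_u$ with $\sum_u\hat a_uy_u=y_v$ at all evaluated points. The vector $\sum_u(\hat a_u-a_{vu})t_u$ is orthogonal to these points, so it is zero. This determines $t_v$.

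No point is used twice. Relabel the points used as $s^1,\ldots,s^N$, in order, and let $w_1,\ldots,w_N$ be the corresponding vectors. Since $w_k^\top s^i=0$ for $i<k$ and $w_k^\top s^k\neq0$, the $w_k$ are linearly independent. Their entries lie in the field $\mathbb F$ generated by all of the $a_{vu}$ and all of the coefficients $b_u$ used. This field has transcendence degree at most $r(K+N)$ over $\mathbb Q$. The point $s^i$ satisfies $N-i$ independent linear equations over $\mathbb F$. Comparing transcendence degrees gives
\[
nN\leq r(K+N)+\sum_{i=1}^N\big(n-(N-i)\big).
\]
Hence $N(N-1)\leq2r(K+N)$, which implies the bound.
\end{proof}

Applying Theorem \ref{thm:det} to $\min\{n,\lfloor\sqrt K\rfloor+1\}$ of the inputs, and appending copies of the output, shows that the worst-case deterministic count for linear networks with $r=2$ is $\Theta(\min\{n,\sqrt K\})$.

\section{Higher derivatives}\label{sec:higher}

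Lemma \ref{lem:key} applies to any collection of vectors satisfying short unknown linear relations. The higher terms of the Taylor expansions of the node functions satisfy such relations, once the lower terms are known. This gives a cheap principle for derivatives of every order. Here we do not track the constants.

\begin{thm}\label{thm:higher}
Let the wiring be known, the evaluations exact and the boxes $\mathcal C^{k+2}$. Put $m=\binom{r+k}{k}-1$ and $h=\lceil k/2\rceil$, and let $s^1,\ldots,s^m$ be independent and uniform on the unit sphere. From the $2hm+1$ evaluations at
\[
x^0+\frac{l\Delta}{h}s^i,\qquad l=-h,\ldots,h,\quad i=1,\ldots,m,
\]
one can compute approximations of all derivatives of $F$ at $x^0$ of order at most $k$ that, with probability one, have error $O(\Delta^2)$ as $\Delta\to0$.
\end{thm}
\begin{proof}
Let $p_{v,j}$ be the homogeneous term of degree $j$ in the Taylor expansion of $y_v$ at $x^0$. We identify polynomials with their coefficient vectors. The standard centred difference formulae on the $2h+1$ points of each line give $p_{v,j}(s^i)$ with error $O(\Delta^2)$, for all $j\leq k$. We show by induction on $j\geq1$ that all of the $p_{v,j}$ can be computed with error $O(\Delta^2)$.

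For a box $v$ and a multi-index $\alpha$ on $P(v)$ with $2\leq|\alpha|\leq j$, let $w_{v,\alpha}$ be the term of degree $j$ in
\[
\prod_{u\in P(v)}(p_{u,1}+\cdots+p_{u,j-1})^{\alpha_u}.
\]
There are no such terms when $j=1$. The Taylor expansion of $f_v$ gives real numbers $b_{v,\alpha}$ with
\begin{equation}\label{eq:faa}
p_{v,j}=\sum_{u\in P(v)}a_{vu}p_{u,j}+\sum_\alpha b_{v,\alpha}w_{v,\alpha}.
\end{equation}
The right-hand side has at most $m$ terms. By the induction hypothesis, we can compute polynomials $\hat w_{v,\alpha}=w_{v,\alpha}+O(\Delta^2)$.

We apply Lemma \ref{lem:key} to the following data. The rows of $T$ are the $p_{u,j}$ and the $w_{v,\alpha}$. The matrix $\hS$ is replaced by the matrix that evaluates a homogeneous polynomial of degree $j$ at $s^1,\ldots,s^m$. The entries of $D$ are the approximations of $p_{u,j}(s^i)$ and the numbers $\hat w_{v,\alpha}(s^i)$, so $\theta=O(\Delta^2)$. For each box $v$, the family $\I$ contains the set of rows occurring in \eqref{eq:faa}. Finally, $\mu=\Delta^2$.

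The rows in each $I\in\I$ span a space of dimension at most $m$. A nonzero homogeneous polynomial is almost surely nonzero at a uniform point of the sphere. So each new point $s^i$ almost surely lowers the dimension of the subspace vanishing at the earlier points, until that subspace is zero. Thus $\gamma$ is almost surely finite, and it does not depend on $\Delta$.

Among the matrices whose input rows equal the known polynomials $p_{i,j}$, $i\leq n$, let $Z$ minimize
\[
\max\Big\{\tau(Z),\ \Delta^{-2}\max_{v,\alpha}\|z_{v,\alpha}-\hat w_{v,\alpha}\|\Big\},
\]
where $z_{v,\alpha}$ is the row corresponding to $w_{v,\alpha}$. By Lemma \ref{lem:key}(a), this objective is $O(1)$ at $T$, and hence at $Z$. It follows that $z_{v,\alpha}=w_{v,\alpha}+O(\Delta^2)$. By Lemma \ref{lem:key}(b), the rows of $Z$ also satisfy each relation \eqref{eq:faa} up to $O(\Delta^2)$. Going through the boxes in order, we obtain $z_v=p_{v,j}+O(\Delta^2)$ for every $v$.
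\end{proof}

For $k=2$, the gradient and the full $n\times n$ Hessian cost $r^2+3r+1$ evaluations, which is eleven when $r=2$. For fixed $k$, the order $r^k$ matches the number of independent Taylor coefficients of a single box that reads $r$ inputs.

\section{Conclusion}\label{sec:conc}

When the intermediate values of a computation are recorded, the number of evaluations needed for a second-order gradient approximation is governed by the wiring rather than the dimension. It is exactly twice the cut number, and it is at most $2r+2$ even if the wiring is hidden. The CSNG attains these counts with an error controlled by the true sensitivities of the network. The sample set must be random, and the same approach gives derivatives of every order.

Our results count evaluations and not arithmetic. For known wiring, the arithmetic can be reduced to one sparse linear solve, and it would be useful to have an equally stable approximation computable in time linear in $K$. For unknown wiring, the convex problem has polynomial size only when $r$ is fixed, and we do not know whether this can be avoided. Another direction is to decide which intermediate values should be recorded when only some of them can be stored.

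\end{document}
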